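# Learning Functional Logic Programs with Few Queries: A General Bound, and a Tight Bound for Guarded Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of queries needed to learn a functional logic program is studied. The FILP system finds a complete and consistent program, but asks about every goal that an allowed clause can call. Suppose that $N$ clauses are allowed, that each makes a bounded number of well-founded calls, that $k$ of them compute the intended functions, and that derivations have at most $T$ nodes. Let $W$ measure the ways in which calls can be made on one goal. We show that $O(kW\log N\,(W+\log T))$ queries suffice, in time polynomial in the size of the hypothesis space and the number of reachable goals. The learned clauses are conjunctions of allowed clauses. If no clause fails after a call, a weighted vote of the clauses is learned with $O(kW\log N\log T)$ queries, in time polynomial in $T$ and the size of the input. For large $N$ and $T$, we prove that this second bound is optimal among learners with limited black-box access to the background predicates.

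## 1 Introduction

A recursive clause cannot be tested on an example until the values of its calls are known. The FILP system [Bergadano and Gunetti, 1993] obtains them from the user. It *completes* the examples by asking for the value of every goal called by any allowed clause, until no new goal appears. Its main theorem states that a complete and consistent program is then found whenever one exists.

The theorem does not limit the work of the user. If two allowed clauses push different symbols on an accumulator, one list of length $d$ causes at least $2^d$ queries.

Other methods have different costs. MIS [Shapiro, 1983] locates a false clause in a derivation of size $T$ with $O(\log T)$ queries, but may have to do so for nearly all of the $N$ allowed clauses. The values of missing calls are also requested in [Džeroski *et al.*, 1992] and in Escher [Albarghouthi *et al.*, 2013]. Popper [Cropper and Morel, 2021] and Burst [Miltner *et al.*, 2022] avoid such queries by searching among whole programs. The polynomial algorithms of [Cohen, 1995] handle one recursive clause, and those of [Khardon, 1999] ask about interpretations or clauses. Query bounds sublinear in the length of a computation have recently been obtained for semiautomata [Rajaraman *et al.*, 2026].

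We make the number of queries logarithmic in both $N$ and $T$, and independent of the number of examples. We assume that calls are well-founded and that $k$ allowed clauses compute the intended functions. The bounds involve a branching parameter $W$, which is small when many clauses differ only in their tests and outputs. With a bounded number of calls per clause, we prove the following.

- A complete and consistent definite program is found with $O(kW\log N\,(W+\log T))$ queries, in time polynomial in the size of the hypothesis space and the number of reachable goals. Its clauses are conjunctions of allowed clauses (Theorem 1).
- If clauses never fail after a call, $O(kW\log N\log T)$ queries suffice. The time is polynomial in $T$ and the size of the input, even when the completion is exponential. The output is a weighted vote of allowed clauses (Theorem 2).
- This last product is optimal for large $N$ and $T$, among learners that evaluate a black-box background predicate at most $\min(N^{k/4},\exp(T^{1/4}))$ times (Theorem 3).
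- If the output must consist of the allowed clauses themselves, $N-k$ queries suffice. A deterministic polynomial learner cannot reduce this to $N^{1-\varepsilon}$ unless $\mathsf{FPT}=\mathsf{W}[1]$ (Theorem 4).

Our procedures combine Shapiro's divide-and-query method with the weight updates of Winnow [Littlestone, 1988] and of specialists [Freund *et al.*, 1997]. Winnow was applied to relational rules in [Valiant, 2000]. The difficulty here is that a diagnosis reveals only the values of the calls that were actually made. We therefore let clauses vote together only when they make the same calls. The resulting factor $W$ resembles the price of bandit feedback [Auer and Long, 1999]. Theorem 3 shows that this price and the cost of diagnosis must be multiplied.

## 2 The Learning Procedure

In this section we fix the setting, describe two procedures, and bound their queries.

### 2.1 Goals, calls and derivations

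As in FILP, every predicate has a functional mode, and input variables are bound before they are used. Background predicates are partial functions, evaluated at unit cost, and include equality. A *goal* is an inductive predicate with ground inputs. A *query* asks the user for the intended output $f(g)$ of a goal $g$. The learner receives a finite set $E$ of examples $(g,f(g))$ and a set $H$ of $N\ge2$ allowed clauses.

A clause is run on a goal from left to right. At an inductive literal it *calls* a goal and waits for a value. Eventually it fails or *returns* a value. We assume a well-founded order in which every call made on $g$ is smaller than $g$.

**Definition 1:** A *derivation* is a finite tree of pairs $(g,v)$. At each node, some clause of $H$ run on $g$ calls the goals of the children in order, receives their values, and returns $v$. A node is *right* if $v=f(g)$, and *wrong* otherwise. A goal is *reachable* if it occurs in $E$, or is called by a clause of $H$ on a reachable goal after the earlier calls have received derivable values. ■

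By well-founded induction, each goal has finitely many derivations and leads to finitely many goals. We use these parameters:

- $M$ is the number of reachable goals;
- $T$ bounds the number of nodes in their derivations;
- $r\ge1$ bounds the number of calls in a clause;
- $w\ge1$ bounds the number of different next calls made on a reachable goal by clauses that have so far made the same calls and received the same derivable values;
- $W=1+w+\dots+w^r$.

Once a value is fixed for each call, the clauses make at most $W$ different sequences of calls on a goal. These sequences contain at most $W-1$ different calls.

Throughout, we assume a *target* $P^*\subseteq H$ of $k$ clauses with the following property:

> On every reachable goal $g$, when calls are answered by $f$, some clause of $P^*$ returns $f(g)$, and no clause of $P^*$ returns another value.

This holds whenever $P^*$ computes $f$. FILP needs the same property on its completion, which consists of the goals reached when all calls are answered by $f$. If calls do not depend on earlier answers, as when $r=1$, these are exactly the reachable goals. With nested calls, there may be more reachable goals.

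A program is *complete* if it derives every example. It is *consistent* if it derives no other value for the goal of an example.

### 2.2 Locating an error

The following lemma is Shapiro's divide-and-query method [Shapiro, 1983]. We include a proof to fix the constant.

**Lemma 1:** Given a derivation with at most $T$ nodes and a wrong root, at most $4r\ln T$ queries find a wrong node whose children are all right.

**Proof**
Maintain a connected part of the tree whose root is wrong, and such that all children cut off from it are right. Suppose it has $m\ge2$ nodes. Descend from its root, always to a child with the largest remaining subtree, until this subtree has at most $m/2$ nodes. It then has at least $(m-1)/(2r)\ge m/(4r)$ nodes.

Query the root of this subtree. If it is wrong, keep only the subtree; otherwise cut the subtree off. The size is multiplied by at most $1-1/(4r)$. When one node is left, it is the required one. ■

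### 2.3 A general weighted method

**Definition 2:** Let $S\subseteq H$ be a nonempty set of clauses with the same head predicate and the same sequence of inductive predicates in the body. Using equalities, write the arguments of these literals as distinct variables. Rename the clauses apart, and then identify their heads and their corresponding inductive literals. The *fusion* of $S$ has one copy of each inductive literal, and has the background literals of all the members in their original positions relative to the calls. ■

The fusion returns $v$ exactly when all members of $S$ make the same calls and return $v$. For instance, the fusion of

*rev*(X,Y) :- *head*(X,A), *tail*(X,B), *rev*(B,C), *append*(C,[A],Y).
*rev*(X,Y) :- *head*(X,A), *tail*(X,B), *rev*(B,C), *cons*(A,C,Y).

makes one recursive call, and succeeds when the two outputs agree. A fusion is an ordinary definite clause. It specializes each member by background tests only.

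Give every clause the initial weight $W/N$. The weight of a set is the sum of the weights of its members. The learner makes *passes* over $E$. Each pass starts with an empty table $h$ of computed values.

To evaluate a goal $g$ that is not in the table, run all clauses of $H$ on it, evaluating their calls recursively. A *coalition* consists of all clauses that make one given sequence of calls and return one given value. It is *heavy* if its weight is at least 1. There are three cases.

1. **No coalition is heavy.** Query $g$ and all calls made on it. If a call has a wrong value in the table, *refute* its derivation. Otherwise *promote*: double the weight of every clause that returned $f(g)$.
2. **Two heavy coalitions return different values.** Query $g$, and refute the derivation given by a heavy coalition whose value is wrong.
3. **There are heavy coalitions, and all return $v$.** Set $h(g)=v$ and store one of them. If this contradicts an example, refute its derivation.

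The derivations are obtained by unfolding the stored coalitions. To refute one, apply Lemma 1, and set to zero the weights in the coalition at the node found.

After a promotion or a refutation, a new pass begins. When a pass evaluates all examples without either update, the learner outputs the fusions of the stored coalitions.

**Lemma 2:** Let $\Lambda=k\lceil\log_2N\rceil$. There are at most $\Lambda$ promotions and at most $\min(N,W(\Lambda+1))$ refutations.

**Proof**
A refuted coalition returns a wrong value after receiving right values. It therefore contains no clause of $P^*$, and the weights of $P^*$ never decrease.

At a promotion all calls have their right values, so some clause of $P^*$ is doubled. The doubled clauses form at most $W$ coalitions, none of them heavy. Their total weight before doubling is thus less than $W$. A clause that starts at $W/N$ and never loses weight can take part in at most $\lceil\log_2N\rceil$ such doublings. This bounds the promotions.

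The initial total weight is $W$. A promotion adds less than $W$, and a refutation removes at least 1. Moreover, each refutation makes some positive weight zero forever. ■

**Lemma 3:** Suppose a pass ends without an update. Let $P$ consist of fusions of sets of weight at least 1, including the fusions of the stored coalitions. Then, for each $g$ in the table, $P$ derives $h(g)$ and no other value.

**Proof** (by well-founded induction)
The fusion of the coalition stored at $g$ derives $h(g)$. Conversely, suppose the fusion of $S$ is used at the root of a proof of $(g,v)$ from $P$. Its first call was also made in the pass, so by induction it receives the value in the table. Its second call was therefore also made in the pass, and so on.

It follows that $S$ is contained in a coalition that returned $v$ during the pass. That coalition is heavy. Since case 3 applied, $v=h(g)$. ■

**Theorem 1:** The weighted method outputs a complete and consistent program of fusions after at most
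$$(W+1)\,(k\lceil\log_2N\rceil+1)\,(W+4r\ln T)$$
queries. Its time is polynomial in $M$ and the size of $H$. It need not know $k$ or $T$.

**Proof**
An update costs at most $W+4r\ln T$ queries. Lemma 2 gives the query bound, and Lemma 3 gives completeness and consistency.

There are at most $N+\Lambda+1$ passes, and each runs every clause on at most $M$ goals. The derivations in Lemma 1 need not be written out. They have depth less than $M$ and at most $(r+1)^M$ nodes. A node is named by its path from the root. The size of a remaining subtree is computed from the table by subtracting the sizes of the polynomially many subtrees already cut off. ■

If $H$ is closed under fusion, the output is contained in $H$.

### 2.4 Guarded clauses

The number $M$ may be exponential in $T$. We can avoid visiting all these goals when tests come before calls.

**Definition 3:** $H$ is *guarded* if no clause fails after making a call. ■

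For example, the *partition* and *quicksort* clauses of [Bergadano and Gunetti, 1993] have this form on well-typed arguments, once the comparisons are moved forward.

Give every clause the initial weight 1. The *vote* of $H$ evaluates a goal $g$ as follows.

1. Let $S_0$ be the set of clauses that do not fail on $g$ before their first call or return. Let $U$ be its weight, and set $j=0$.
2. If the clauses of $S_j$ that return without another call weigh at least $U/W$, return the value with the greatest weight among them.
3. Otherwise choose the next call with the greatest weight in $S_j$, and evaluate it recursively. Give its value to the clauses of $S_j$ that made it. These form $S_{j+1}$. Increase $j$ and go to step 2.

The vote never backtracks. While it gives a wrong value on some example, the learner applies Lemma 1 to its computation. At the goal $g$ found, it sets to zero the weights of the clauses that returned a value other than $f(g)$ in the last execution of step 2. It then multiplies the remaining weights in $S_0$ by $(1-1/(2W))^{-1}$.

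**Theorem 2:** If $H$ is guarded, this procedure stops after at most $2Wk\ln(N/k)$ updates and
$$8rWk\ln(N/k)\ln T$$
queries. The final vote computes every example by a derivation from $H$. The time is polynomial in $T$, $|E|$ and the size of $H$.

**Proof**
As before, no clause of $P^*$ loses weight. Some clause of $P^*$ belongs to $S_0$, so $U>0$.

Put $W_j=1+w+\dots+w^{r-j}$. We claim that $S_j$ weighs at least $UW_j/W$. This holds for $j=0$. If step 2 does not return, the clauses that make another call weigh at least $U(W_j-1)/W$. One of their at most $w$ calls then has weight at least $UW_{j+1}/W$. At $j=r$ all remaining clauses return. Hence the vote always returns a value, and its computation is a derivation.

Consider an update at $g$. The returning clauses weigh at least $U/W$. Those returning $f(g)$ weigh no more than those returning the chosen wrong value. So at least $U/(2W)$ is removed, and the total weight after the multiplication is no greater than before the update.

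At least one clause of $P^*$ has its weight multiplied. After $u$ updates, the product of the weights of $P^*$ is therefore at least $e^{u/(2W)}$. Their sum is at most $N$, so the product is at most $(N/k)^k$. This bounds $u$, and Lemma 1 bounds the queries.

Finally, each update makes a positive weight zero, so there are at most $N$ updates. The weights have polynomial length, and evaluating an example runs each clause at most $T$ times. ■

Both procedures also learn beyond the given examples. An *equivalence query* either accepts a hypothesis as computing exactly $f$, or returns an example on which it does not.

**Corollary 1:** If $P^*$ computes $f$, both procedures identify $f$ exactly with $O(kW\log N)$ equivalence queries. The bounds of Theorems 1 and 2 remain valid, with $E$ the set of counterexamples. The second procedure still requires $H$ to be guarded.

**Proof**
Add each counterexample to $E$ and keep the weights. In the second procedure, the hypothesis is the vote. In the first, it is the program of all fusions of weight at least 1, represented by the weights. Every counterexample forces an update, in the first case by Lemma 3. The bounds on updates do not depend on $E$. ■

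## 3 Results

Table 1 compares the methods for fixed $r$. Here $M_0\le M$ is the size of the completion. All times are also polynomial in $|E|$ and the size of $H$. The second row is the method of MIS adapted to this setting: use the first applicable clause, and delete one clause after each diagnosis.

| *method* | *clauses* | *output* | *queries* | *time polynomial in* |
|---|---|---|---|---|
| FILP | any | subset of $H$ | $M_0-\lvert E\rvert$ | $M_0$ |
| divide-and-query | guarded | ordered subset of $H$ | $O(N\log T)$ | $T$ |
| Theorem 1 | any | fusions | $O(kW\log N\,(W+\log T))$ | $M$ |
| Theorem 2 | guarded | vote | $O(kW\log N\log T)$ | $T$ |
| Theorem 4(a) | any | subset of $H$ | $N-k$ | $M_0$ |

Table 1.

The rest of this section shows how far these bounds can be improved.

### 3.1 A matching lower bound

A learner with unlimited time can try all programs on the examples and ask nothing. A lower bound must therefore limit computation. We limit only the number of evaluations of one background predicate, which is given as a black box.

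**Theorem 3:** Let $k\ge1$, $w\ge2$ and $N,T\ge3$ be integers. Put $R=\lceil kw\ln N\ln T\rceil$, and suppose $\min(N,T)\ge R^{32}$. There is a distribution of guarded problems with one example, $r=1$, at most $w$ different calls on a goal, at most $N$ clauses, derivations of at most $T$ nodes, and a target of $k+1$ clauses, for which the following holds. Only the user and one background predicate *safe* are random. Any randomized learner that asks at most $R/100$ queries, and evaluates *safe* at most
$$t=\min\bigl(N^{k/4},\exp(T^{1/4})\bigr)$$
times, finds a derivation of the example with probability less than $1/4$.

The idea is to make wrong steps harmful only rarely. Locating a harmful step costs about $\log T$ queries, and excludes only about a fraction $1/w$ of the candidates for one target clause. The main task is to show that other uses of the queries reveal little.

The hypotheses give $R\ge3$. Substituting twice in $R\ge2(32\ln R)^2$ then gives $R>10^5$. Set
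$$n=\lfloor (N-1)/k\rfloor,\quad L=\lfloor (T-1)/k\rfloor,\quad \delta=1/R,\quad B=R^6,\quad b=kB,\quad \rho=T^{-1/2}.$$
Then $n\ge N/R$, $L\ge T/R\ge B$ and $\rho b\le T^{-1/4}$.

Let $\Sigma$ be an alphabet of $w$ letters. A word $\pi\in\Sigma^L$ is *biased* on a word $y\in\Sigma^I$, where $I$ is an interval of positions, if their number of agreements differs from $|I|/w$ by more than $\delta|I|$. The next lemma uses the usual argument for the Johnson bound.

**Lemma 4:** There are $\pi_1,\dots,\pi_n\in\Sigma^L$ such that fewer than $2R^2$ of them are biased on any given $y\in\Sigma^I$ with $|I|\ge B$.

**Proof**
Choose the words uniformly and independently. Fix two of them and an interval $I$ with $|I|\ge B$. By Hoeffding's inequality, their fraction of agreements on $I$ differs from $1/w$ by more than $\delta^2/2$ with probability at most $2e^{-R^2/2}$. There are at most $N^2T^2\le e^R$ such choices. We can thus fix words for which this never happens.

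Map a letter $a$ to $e_a-(1/w,\dots,1/w)\in\mathbb R^w$. Map a word on $I$ to the concatenation of these vectors, divided by $\sqrt{|I|}$. Norms are at most 1, and the inner product of two words is their fraction of agreements minus $1/w$.

Suppose $m\ge1$ of the words are biased on $y$. Add their vectors with the signs of their biases. The Cauchy–Schwarz inequality gives $(m\delta)^2<m+m^2\delta^2/2$, whence $m<2/\delta^2$. ■

**The problems.** The goals are *run*$(x)$, where $x$ is a word of length at most $kL$. We view them as the nodes of a $w$-ary tree. An edge leaving depth $k\ell+i$, with $0\le i<k$ and $0\le\ell<L$, belongs to *slot* $i$ and *round* $\ell$.

For each slot $i$ and each $u\le n$, there is a clause that applies at the depths $k\ell+i<kL$. It calls *run*$(x\pi_u(\ell))$ and returns the value received. One more clause applies at the leaves and returns *safe*$(x)$.

Choose a *secret* $s=(s_0,\dots,s_{k-1})$ uniformly in $\{1,\dots,n\}^k$. An edge of slot $i$ and round $\ell$ is *off target* if its letter is not $\pi_{s_i}(\ell)$. Put a *mine* on each such edge independently with probability $1-e^{-\rho}$. Let $f(\textit{run}(x))$ be 1 if the path from the root to $x$ has no mine, and 0 otherwise. The predicate *safe* gives this value at the leaves. The example says that the root has value 1.

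The clauses $(i,s_i)$ and the leaf clause form a target, since they follow only edges without mines. A derivation of the example amounts to a safe leaf.

The theorem thus also applies to learners that output a complete and consistent subset of $H$, program of fusions, or vote. Following the recursive clauses of such an output to a leaf requires no evaluation of *safe*, and that leaf must be safe.

**Transcripts.** By averaging, it suffices to consider a deterministic learner. Answer all its evaluations of *safe* by 0, and stop it if it exceeds a budget. Call the leaves that it evaluates or outputs its *guesses*. There are at most $2t$ of them. This run agrees with the real one up to the first safe guess. It is therefore enough to bound the probability that some guess is safe.

A *segment* is a downward path. It is *long* if it has at least $b$ edges, and *short* otherwise. In each slot, a long segment spells a word on at least $B$ consecutive rounds.

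We let the user disclose more than is asked. At any time there is a set $Z$ of *clean* edges, forming a subtree that contains the root, and a family of *dirty* segments. Each dirty segment starts in this subtree and leaves it at once. Different dirty segments have different first edges, and so share no edge. Each is either long or a single edge. What has been disclosed is exactly that $Z$ has no mine and that every dirty segment has at least one.

A *step* tests a segment $\sigma_1$ that starts in the clean subtree and leaves it at once. Either $\sigma_1$ shares no edge with a dirty segment, or it is a proper initial part of a dirty segment $\sigma=\sigma_1\sigma_2$.

- If $\sigma_1$ has a mine, it becomes dirty, and replaces $\sigma$ if there is one.
- Otherwise $\sigma_1$ is added to $Z$, and $\sigma_2$ replaces $\sigma$ if there is one.
- If the new dirty segment is short, the step ends with an *exposure*. The first mined edge of the segment is disclosed and replaces it, and the edges before it are added to $Z$.

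Two steps suffice to answer a query. If the queried path is clean, or contains a whole dirty segment, the answer is known. If it shares a proper initial part with a dirty segment, test that part. If the answer is still unknown, the remaining path shares no edge with a dirty segment, and is tested next.

There are thus at most $q=2\lfloor R/100\rfloor$ steps, and
$$q+3\le (kw\ln N\ln T)/40\le R/40. \tag{1}$$
Let $\tau$ be the complete transcript of their outcomes, $K(\tau)$ its number of exposures, and $P_s(\tau)$ its probability given $s$. Call $(s,\tau)$ *typical* if $P_s(\tau)\ge2^{-q-3}b^{-K(\tau)}$.

**Lemma 5:** For every $s$, the pair $(s,\tau)$ is typical with probability at least $7/8$. Moreover, with an empty maximum read as 0,
$$\sum_\tau\ \max_{s:\,(s,\tau)\text{ typical}}P_s(\tau)\ \le\ e\,N^{k/5}R^{3k}.$$

**Proof**
A test has two results, and an exposure has at most $b$. Hence $\sum_\tau2^{-q}b^{-K(\tau)}\le1$, which gives the first claim.

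For a set $\alpha$ of edges, let $\eta(\alpha)$ count those that are off target for $s$. Put $C(\alpha)=e^{-\rho\eta(\alpha)}$ and $D(\alpha)=1-C(\alpha)$. By independence, $P_s(\tau)\le e^{-\rho\eta(Z)}\rho^{K}$, where $Z$ is the final clean set and $K=K(\tau)$. A typical pair therefore satisfies $\rho\eta(Z)+K\ln(1/(\rho b))\le q+3$. By (1),
$$\rho\eta(Z)\le R/40,\qquad K\le (kw\ln N)/10. \tag{2}$$

Given $s$ and the past, the probability of an outcome of a step is the product of the following factors:

- $C(\sigma_1)$, if $\sigma_1$ is found clean;
- $C(\alpha)$, if an exposure adds the edges $\alpha$ to $Z$;
- $D(\beta)$, if the step ends with a new dirty segment $\beta$, which is long or an exposed edge;
- $1/D(\sigma)$, if the test lies inside a dirty segment $\sigma$, which is then long.

We compare $P_s$ with a small family of measures that do not depend on $s$. The segments $\sigma,\sigma_1,\sigma_2$ of a step are determined by the past. For each slot $i$, consider the first step at which $\pi_{s_i}$ is biased on the word spelled in slot $i$ by a long one among them. Record the number of the step, which of the three segments it is, and the rank of $s_i$ among the biased indices. If there is no such step, record that fact. These records form the *advice* of $(s,\tau)$. By Lemma 4, there are at most $(1+6qR^2)^k\le R^{3k}$ possible pieces of advice.

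Each piece of advice $a$ defines a measure $\mu_a$ on transcripts. From the recorded step on, slot $i$ is *known*: its index is read from the advice and the past. Define $\hat\eta$ like $\eta$, using these indices in the known slots, and counting every edge of an unknown slot as $1-1/w$. Generate each outcome by the product above, with $\hat\eta$ in place of $\eta$. This is a probability distribution on the outcomes, since it also comes from independent mines. Abort if the advice is meaningless or a denominator vanishes. Thus $\sum_\tau\mu_a(\tau)\le1$.

Now let $(s,\tau)$ be typical, with advice $a$. On each long segment of a step, none of the words $\pi_{s_i}$ of the unknown slots is biased. Since $1-1/w\ge1/2$, we have $|\eta-\hat\eta|\le2\delta\hat\eta$ on that segment. Hence
$$\eta\le(1+2\delta)\hat\eta,\qquad \hat\eta\le(1+3\delta)\eta.$$
By concavity, $(1-e^{-\rho z})/(1-e^{-\rho z'})\le\max(1,z/z')$ for $z\ge0$ and $z'>0$. We can now bound the ratio of each factor of $P_s(\tau)$ to the corresponding factor of $\mu_a(\tau)$.

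- A factor $C(\alpha)$ with $\alpha$ long gives at most $e^{3\delta\rho\eta(\alpha)}$. These sets $\alpha$ are disjoint subsets of $Z$.
- A factor $C(\alpha)$ with $\alpha$ short gives at most $e^{\rho b}$. There are at most $2q$ of these.
- The factors $D(\beta)$ with $\beta$ long and $1/D(\sigma)$ together give at most $e^{5\delta}$ per step.
- An exposed edge gives at most $w/(w-1)\le e^{2/w}$.

By (1) and (2),
$$\frac{P_s(\tau)}{\mu_a(\tau)}\le\exp\bigl(3\delta\rho\eta(Z)+2q\rho b+5\delta q+2K/w\bigr)\le e\,N^{k/5}.$$
The maximum in the statement is therefore at most $eN^{k/5}\sum_a\mu_a(\tau)$. Summing over $\tau$ completes the proof. ■

**Proof of Theorem 3**
Call a leaf *close* to $s$ if its path has fewer than $L/4$ off-target edges. In that case every $\pi_{s_i}$ agrees with the path in more than $3L/4$ rounds of slot $i$, and so is biased on it. By Lemma 4, a leaf is close to at most $(2R^2)^k$ secrets.

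The guesses are determined by $\tau$. By Lemma 5, the probability that $(s,\tau)$ is typical and some guess is close to $s$ is at most
$$n^{-k}\cdot2t\,(2R^2)^k\cdot eN^{k/5}R^{3k}\ \le\ 2e\,N^{9k/20}\,(2R^6/N)^k\ \le\ 2e\,N^{-3k/10}.$$

The guesses depend only on at most $R/100$ binary answers. Over all runs, at most $2^{R/100}\cdot2t$ leaves are ever guessed. Given $s$, a leaf that is not close is safe with probability at most $e^{-\rho L/4}$. Also $\rho L/4\ge T^{1/2}/(4R)\ge3T^{1/4}$. A union bound shows that some such guess is safe with probability at most $\exp(-T^{1/4})$.

Adding $1/8$ for the pairs that are not typical gives less than $1/4$. ■

On these problems the procedure of Theorem 2 asks $O(R)$ queries. It evaluates *safe* once for each run of the vote, which is fewer than $t$ times in all. It is therefore optimal up to a constant factor.

The same is true for every fixed $r$, again for large $N$ and $T$. Apply the construction with $w^r$ letters and with $\lfloor T/r\rfloor$ in place of $T$, and write each letter as $r$ digits. Before its recursive call, let a clause call a constant inductive predicate on each of the first $r-1$ digits. This adds one clause and gives the learner no information. There are now at most $w$ next calls at each point, and $W\le2w^r$. The lower bound becomes $\Omega(kW\log N\log T)$.

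### 3.2 Programs made of allowed clauses only

The outputs of Theorems 1 and 2 combine allowed clauses. We now show that some such freedom is needed. Part (a) uses the familiar rule of asking only when the remaining candidates disagree [Cohn *et al.*, 1994].

**Theorem 4:**
(a) The whole completion, and a complete and consistent $P\subseteq H$, can be computed with at most $N-k$ yes/no queries, in time polynomial in $M_0$ and the size of $H$.

(b) Suppose a deterministic learner always outputs a complete and consistent $P\subseteq H$, in time polynomial in $M$, $T$ and the size of $H$. Suppose it asks at most $\gamma(k)N^{1-\varepsilon}$ queries, for some $0<\varepsilon<1$ and computable $\gamma$. Then $\mathsf{FPT}=\mathsf{W}[1]$. This holds even for guarded problems with $r=3$ and $w=1$.

**Proof**
(a) Evaluate the goals recursively, storing their values. At $g$, run all clauses of $H$. By induction their calls receive right values, and no clause of $P^*$ has been discarded. So $f(g)$ is among the values returned by the clauses not yet discarded.

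While two such values remain, ask whether one of them is right, and discard the clauses contradicted by the answer. Each query discards a clause outside $P^*$, and the last value is $f(g)$. By well-founded induction, the clauses left at the end derive exactly $f$ on the completion.

(b) We use the $\mathsf W[1]$-hard problem Multicolored Clique [Fellows *et al.*, 2009]. Given a graph with $v$ vertices in $m$ classes, it asks for a clique with one vertex in each class; the parameter is $m$. Replace each vertex by $d$ copies with the same adjacencies, where $d$ is an integer just above $(3v\gamma(m+2))^{1/\varepsilon}$.

For each copy $x$ there is a clause that applies to the goals *cell*$(y)$ with $y$ in the class of $x$. It returns 1 if $y=x$, and 0 otherwise. List the nonadjacent pairs of copies in different classes as $(x_j,y_j)$, $1\le j\le J$. We may assume $J\ge1$. Two more clauses compute
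$$\textit{bad}(0)=0,\qquad \textit{bad}(j)=\textit{bad}(j-1)\vee\bigl(\textit{cell}(x_j)\wedge\textit{cell}(y_j)\bigr).$$
The example is $\textit{bad}(J)=0$. Here $N=dv+2$, and $M$ and $T$ are polynomial in $N$. A multicolored clique gives a target with $k=m+2$, whose function is 0 except at the cells of the clique. The learner asks fewer than $d$ queries.

Run the learner within its budgets, answering 0 to every query. If a clique exists, some choice of copies of its vertices avoids all the queried cells. The answers are right for that target, so the learner outputs a complete and consistent $P$.

By completeness, $P$ contains both clauses for *bad*, and a clause for every class that occurs in a listed pair. Choose one such copy in each of these classes, and any copy in the other classes. If two chosen copies were nonadjacent, $P$ would derive $\textit{bad}(J)=1$. They therefore form a clique. Checking the chosen copies decides the problem in fixed-parameter time. ■

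On the problems of part (b), Theorem 1 asks only $O(k\log^2N)$ queries.

## 4 Conclusion

We have established three facts about the cost of the guarantee given by FILP.

First, the examples need not be completed. If allowed clauses may be fused and $W$ is fixed, a complete and consistent program is found with $O(k\log N\log T)$ queries. FILP asks about its whole completion, and removing one clause for each diagnosis, as in MIS, gives a bound linear in $N$.

Second, for guarded clauses the completion need not even be visited. In the black-box setting and parameter range of Theorem 3, and for fixed $r$, the number of queries required is $\Theta(kW\log N\log T)$.

Finally, the form of the output matters. Unless $\mathsf{FPT}=\mathsf W[1]$, a deterministic polynomial learner confined to the allowed clauses needs almost linearly many queries in $N$.

Theorem 3 does not cover learners that may visit all reachable goals. We do not know whether the factor $W+\log T$ in Theorem 1 is necessary for them. Our procedures, like the completion of FILP, enumerate the allowed clauses, so their time may be exponential in the length of a clause.
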